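# THE LIMITING $L_1$-ERROR OF THE ITERATIVE PROPORTIONAL FITTING PROCEDURE: A SHORT PROOF BY GEOMETRIC MEANS

Claude

*Autonomous unpublished manuscript*

The Iterative Proportional Fitting procedure rescales a nonnegative matrix without zero rows or columns, aiming in turn at positive row marginals and at positive column marginals. For marginals with equal totals, Pukelsheim and Simeone expressed the limit of its $L_1$-error by a formula of max-flow min-cut type. A short, self-contained proof of this formula is given. It averages the scaling divisors over time. Two applications of the inequality of arithmetic and geometric means show that the even-step row sums converge, and the rows that end up underweighted attain the maximum in the formula. The proof uses no entropy, no auxiliary optimization problem, no flow theorem, and no decomposition of limit matrices. An explicit error bound and the known convergence of the even-step and odd-step matrices are by-products.

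*AMS 2020 subject classification.* 62H17; 65F35.

*Key words and phrases.* Biproportional fitting, matrix scaling, Sinkhorn algorithm, geometric mean, limiting error.

## 1. Introduction.

We give an elementary proof of the main theorem of Pukelsheim and Simeone (2009) on the Iterative Proportional Fitting (IPF) procedure. Throughout, $A=((a_{ij}))$ is a nonnegative $k\times\ell$ *weight matrix* with a positive entry in every row and in every column. The *row marginals* $r_1,\dots,r_k$ and the *column marginals* $s_1,\dots,s_\ell$ are positive and have a common total $h$. The procedure generates matrices $A(1),A(2),\dots$ by fitting the rows at odd steps and the columns at even steps. What remains unfitted at step $t\ge1$ is recorded by the *$L_1$-error*

$$f(t)=\frac12\sum_{i\le k}\big|a_{i+}(t)-r_i\big|+\frac12\sum_{j\le\ell}\big|a_{+j}(t)-s_j\big|.$$

A row set $I$ can place its mass only in the set $J_A(I)$ of columns where it has positive weights. If the total $r_I$ of its marginals exceeds the total $s_{J_A(I)}$ available there, the difference persists as an error. Theorem 3 of Pukelsheim and Simeone says that in the limit the procedure loses no more than the worst such difference,

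$$\lim_{t\to\infty}f(t)=\max_{I\subseteq\{1,\dots,k\}}\big(r_I-s_{J_A(I)}\big).$$

The lower bound is easy. The difficulty is to rule out that rows keep alternating between underweight and overweight. We do so by looking at the geometric means of the divisors that a row or column receives during the first $n$ rounds. Because the scaled weights are bounded, the geometric means of the row divisors come within $O(1/n)$ of their arithmetic means. This leaves the divisors no room to oscillate.

**1.1. The literature on the limiting error.** Pukelsheim and Simeone (2009) approach the formula through interlacing inequalities for the divisors, a second IPF run started at an accumulation point, an interchange of limits, and a decomposition into connected components. The formula is taken up again in Pukelsheim (2014).

The shortest route that we know from the literature starts from the theorem of Gietl and Reffel (2013) that the even-step matrices converge. That theorem views the procedure as an alternating minimization of the I-divergence, in the sense of Csiszár and Tusnády (1984). Hayashi, Hirai and Sakabe (2022, Section 2.2) give a compact account. One establishes the three-, four- and five-point properties, secures a minimizing pair of matrices, and passes from divergence to distance by Pinsker's inequality. A maximizing row set must then be extracted from the limit. Baradat and Ventre (2022) also prove convergence by way of entropy, with modified marginals defined by minimization problems. Brossard and Leuridan (2018) instead obtain the convergence of the divisors from a theorem on infinite products of stochastic matrices.

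Our contribution is Lemma 2, which replaces these convergence theories by two displayed estimates. It needs no matrix of comparison other than a sum of the iterates themselves. To our knowledge this argument is new.

The other ingredients have precedents. Lemma 1 reproves parts of Lemmas 1 and 4 of Pukelsheim and Simeone. Identifying a cut through the geometric growth or decay of products of divisors goes back to the same paper; see also the first step of Proposition 1 in Aas (2014). Pretzel (1980) uses a geometric mean taken over the cells, and presupposes a matrix that fits both marginals. Our means are taken over time, a familiar normalization for iterations without a fixed point; compare Pazy (1971). Hayashi, Hirai and Sakabe (2022) also use cumulative divisors to detect infeasibility.

**1.2. Section overview.** Section 2 defines the procedure and records two elementary facts on its error (Lemma 1). Section 3 proves that the row divisors converge (Lemma 2). Section 4 deduces the formula (Theorem 1). These three sections form the complete proof and rely on no cited result. Section 5 adds an error bound (Theorem 2) and the convergence of the matrices (Theorem 3).

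**1.3. Notation.** We keep the notation of Pukelsheim and Simeone. A subscript $+$ means summation over that index, and a set as a subscript means summation over that set, as in $a_{i+}$, $r_I$ and $a_{I\times J}$. Empty sums are zero. We write $I'$ for the complement of a row set $I$, and put

$$J_A(I)=\{\,j\le\ell \mid a_{ij}>0\text{ for some }i\in I\,\}.$$

The positive part of a number $z$ is $z^+=\max\{z,0\}$.

## 2. The IPF Procedure.

Starting from $A(0)=A$, the procedure computes for $t=0,2,4,\dots$

$$\rho_i(t)=\frac{a_{i+}(t)}{r_i},\qquad a_{ij}(t+1)=\frac{a_{ij}(t)}{\rho_i(t)},$$

$$\sigma_j(t+1)=\frac{a_{+j}(t+1)}{s_j},\qquad a_{ij}(t+2)=\frac{a_{ij}(t+1)}{\sigma_j(t+1)}.$$

All divisors are positive, and every $A(t)$ has the same zeros as $A$. Multiplying $A$ by a positive constant does not affect $A(1),A(2),\dots$, so we assume $a_{++}=h$. Then the entries of every $A(t)$ sum to $h$. After $n$ rounds we have

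$$a_{ij}(2n)=\frac{a_{ij}}{x_i(2n)\,y_j(2n)},\qquad x_i(2n)=\prod_{m=0}^{n-1}\rho_i(2m),\qquad y_j(2n)=\prod_{m=0}^{n-1}\sigma_j(2m+1).\tag{1}$$

**LEMMA 1 (ERROR).** (i) *For all $t\ge1$ we have $f(t+1)\le f(t)$.*

(ii) *For all even $t\ge2$ and all row sets $I$ we have*

$$f(t)=\sum_{i\le k}\big(r_i-a_{i+}(t)\big)^+\ \ge\ \sum_{i\in I}\big(r_i-a_{i+}(t)\big)=r_I-s_{J_A(I)}+a_{I'\times J_A(I)}(t).\tag{2}$$

PROOF. (i) Let $t$ be even. Step $t+1$ moves all entries of a row in the same direction, so

$$2f(t)=\sum_{i,j}\big|a_{ij}(t+1)-a_{ij}(t)\big|\ \ge\ \sum_j\big|a_{+j}(t+1)-s_j\big|=2f(t+1).\tag{3}$$

For odd $t$, exchange rows and columns.

(ii) The columns are fitted and the differences $r_i-a_{i+}(t)$ sum to zero, which gives the first equality. The inequality is clear. The rows in $I$ carry all their mass in the columns $J_A(I)$, so that mass is $s_{J_A(I)}-a_{I'\times J_A(I)}(t)$. □

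## 3. Geometric Means of the Divisors.

Let $a_*$ be the smallest positive weight in $A$, and set $L=\log(a_{++}/a_*)$. This constant is unaffected by the normalization $a_{++}=h$.

**LEMMA 2 (DIVISORS).** *The limits $\alpha_i=\lim_{m\to\infty}\rho_i(2m)$ exist for all rows $i$, and*

$$\sum_{m=0}^\infty\sum_{i\le k}r_i\Big(\sqrt{\rho_i(2m)}-\sqrt{\alpha_i}\Big)^2\le hL.\tag{4}$$

PROOF. Fix $n\ge1$, and consider the geometric means $u_i=x_i(2n)^{1/n}$ and $v_j=y_j(2n)^{1/n}$ of the first $n$ row and column divisors. From (1) and $a_{ij}(2n)\le h$ we get

$$u_iv_j\ge e^{-L/n}\qquad\text{whenever }a_{ij}>0.$$

The matrix $C=A(1)+A(3)+\dots+A(2n-1)$ has the same zeros as $A$. Its row sums are $c_{i+}=nr_i$. Its column sums are $c_{+j}=s_j\sum_{m<n}\sigma_j(2m+1)\ge ns_jv_j$, by the inequality of arithmetic and geometric means. Therefore

$$n\sum_i r_iu_i=\sum_{i,j}c_{ij}u_i\ \ge\ e^{-L/n}\sum_j\frac{c_{+j}}{v_j}\ \ge\ e^{-L/n}\,nh\ \ge\ nh-hL.\tag{5}$$

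The inequality of the means also gives $\sum_{m<n}\sqrt{\rho_i(2m)}\ge n\sqrt{u_i}$. Expanding the squares and using $\sum_i r_i\rho_i(2m)=h$, we obtain

$$\sum_{m<n}\sum_i r_i\Big(\sqrt{\rho_i(2m)}-\sqrt{u_i}\Big)^2\ \le\ nh-2n\sum_i r_iu_i+n\sum_i r_iu_i\ \le\ hL,\tag{6}$$

where the last step is (5).

Now let $n$ vary. Since $0<u_i\le h/r_i$, the vectors $(u_1,\dots,u_k)$ converge along some subsequence, to $(\alpha_1,\dots,\alpha_k)$ say. For fixed $M$, keep only the terms $m\le M$ on the left of (6) and pass to the limit along this subsequence. As $M$ is arbitrary, (4) follows. The terms of a convergent series tend to zero, so $\rho_i(2m)\to\alpha_i$. □

## 4. The Limit of the $L_1$-Error.

Let $U=\{\,i\le k\mid\alpha_i<1\,\}$. By Lemma 2, every accumulation point $B$ of the even-step matrices has row sums $b_{i+}=\alpha_ir_i$. Thus $U$ is the set of underweighted rows, $b_{i+}<r_i$, of every such $B$.

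**THEOREM 1 (LIMIT).** *Let $A$ be nonnegative without zero rows or columns, and let the marginals be positive with $r_+=s_+$. Then*

$$\lim_{t\to\infty}f(t)=\max_{I\subseteq\{1,\dots,k\}}\big(r_I-s_{J_A(I)}\big)=r_U-s_{J_A(U)}.$$

PROOF. By Lemma 1 the limit $\lambda=\lim_t f(t)$ exists, and $\lambda\ge r_I-s_{J_A(I)}$ for all $I$. It remains to show equality for $I=U$.

Let $i\in U'$ and $j\in J_A(U)$, and choose $p\in U$ with $a_{pj}>0$. The ratios $\rho_p(2m)/\rho_i(2m)$ converge to $\alpha_p/\alpha_i<1$, so their products $x_p(2n)/x_i(2n)$ tend to zero. By (1),

$$a_{ij}(2n)=a_{pj}(2n)\,\frac{a_{ij}}{a_{pj}}\,\frac{x_p(2n)}{x_i(2n)}\ \le\ h\,\frac{a_{ij}}{a_{pj}}\,\frac{x_p(2n)}{x_i(2n)}\ \longrightarrow\ 0.$$

Hence $a_{U'\times J_A(U)}(2n)\to0$. Passing to the limit in the two equalities of (2), with $I=U$, gives

$$\lambda=\sum_{i\le k}r_i(1-\alpha_i)^+=\sum_{i\in U}r_i(1-\alpha_i)=r_U-s_{J_A(U)}.\qquad\square$$

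**EXAMPLE.** Example 3 of Pukelsheim and Simeone, normalized to $a_{++}=6$, has

$$A=\begin{pmatrix}3&0\\1&2\end{pmatrix},\qquad r=(4,2),\qquad s=(2,4).$$

The row divisors tend to $\alpha=(1/2,\,2)$, so $U=\{1\}$ and $J_A(U)=\{1\}$. The block $U'\times J_A(U)$ is the single cell $(2,1)$. For even $t\ge2$ its entry is $2/(2^{t+1}-1)$, which is exactly the excess of $f(t)$ over the limit $r_1-s_1=2$.

**REMARK.** Equal totals are inessential. If $r_+\ne s_+$, put $h=s_+$. The even-step matrices still have total $h$, which is all that the proofs of Lemma 2 and Theorem 1 use. The only change is that $f(t)$ in (2) must be replaced by $f(t)+(r_+-s_+)/2$. The limiting error is then $\max_I\big(r_I-s_{J_A(I)}\big)+(s_+-r_+)/2$.

## 5. Convergence of the IPF Procedure.

We return to equal totals, and write $\lambda=\max_I\big(r_I-s_{J_A(I)}\big)$. The series (4) also controls the speed at which the error settles.

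**THEOREM 2 (RATE).** *Under the assumptions of Theorem 1, all $n\ge1$ and $t\ge2n$ satisfy*

$$\lambda\le f(t)\le\lambda+h\sqrt{L/n}.$$

PROOF. For $m\ge1$ we have $f(2m)=\frac12\sum_i r_i|\rho_i(2m)-1|$, and hence $\lambda=\frac12\sum_i r_i|\alpha_i-1|$. Since $\sum_i r_i\rho_i(2m)=\sum_i r_i\alpha_i=h$, we have $\sum_i r_i\big(\sqrt{\rho_i(2m)}+\sqrt{\alpha_i}\big)^2\le4h$. The triangle and Cauchy–Schwarz inequalities yield

$$\big(f(2m)-\lambda\big)^2\le\frac14\Big(\sum_i r_i\big|\rho_i(2m)-\alpha_i\big|\Big)^2\le h\sum_i r_i\Big(\sqrt{\rho_i(2m)}-\sqrt{\alpha_i}\Big)^2.$$

Sum over $m=1,\dots,n$. Since $f$ decreases to $\lambda$, (4) gives $n\big(f(t)-\lambda\big)^2\le h^2L$. □

Bounds of this order were obtained by entropy methods by Chakrabarty and Khanna (2021) for $\lambda=0$, and by Hayashi, Hirai and Sakabe (2022, Lemma 2.13) in general. For a faster asymptotic rate when $\lambda=0$, see Wang (2026).

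Finally, the theorem of Gietl and Reffel (2013), which is the starting point of the route described in Section 1.1, becomes a consequence of Lemma 2. The only addition is a standard uniqueness argument; compare Theorem 1 of Pukelsheim and Simeone (2009).

**THEOREM 3 (CONVERGENCE).** *Under the assumptions of Theorem 1, the even-step matrices converge, and so do the odd-step matrices. The two limits agree if and only if $r_I\le s_{J_A(I)}$ for all row sets $I$.*

PROOF. Let $B$ and $D$ be accumulation points of the bounded sequence of even-step matrices. Both vanish where $A$ does, and both have row sums $\alpha_ir_i$ and column sums $s_j$. Let $t$ and $\tau$ be even. On the cells with $a_{ij}>0$, formula (1) shows that $\log\big(a_{ij}(t)/a_{ij}(\tau)\big)$ is a function of $i$ plus a function of $j$. Consequently

$$\sum_{(i,j):\,a_{ij}>0}(b_{ij}-d_{ij})\log\frac{a_{ij}(t)}{a_{ij}(\tau)}=0.$$

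Let $t$ and $\tau$ run through subsequences with $A(t)\to B$ and $A(\tau)\to D$. Terms with $b_{ij}=d_{ij}$ vanish, and any other term would tend to a limit in $(0,\infty]$. Hence $B=D$, and the even-step matrices converge.

The transposes of $A(3),A(5),\dots$ are the even-step matrices for fitting the transpose of $A(1)$ to the row marginals $s$ and the column marginals $r$. They therefore converge, too.

By the first equality in (3), the $L_1$-distance between the two limits is $2\lambda$. As the empty set contributes zero to the maximum defining $\lambda$, this distance vanishes exactly when $r_I\le s_{J_A(I)}$ for all $I$. □
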